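# Attaining the Depth Certificate with Random Weights: Tie Cascades in Unnormalized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Tyrrell, Sahai and Katsoulakis certify residual networks against overflow using a growth exponent $q$ and a sensitivity exponent $\sigma$. For $q=1$ and $\sigma>0$, they certify a depth of order $\sqrt{\log M}$, where $M$ is the floating-point limit. Their bound allows the worst weights and the worst state in every layer, so one might expect random weights to do much better. We prove that, for unnormalized causal Transformers, they do not. At Gaussian initialization, the Lipschitz constant of $L$ layers on a prescribed segment of two-token inputs is $\exp((\kappa+o(1))L^2)$, with $\kappa$ explicit. The lower bound holds at every context length $n\ge2$, and it needs only polylogarithmically many heads in $L$. The cause is a cascade of attention ties, each of which creates the room for the next. The cascade also occurs for arbitrary bounded weights perturbed by Gaussian noise, whenever the logit scale grows. The sigmoid gate attains the certificate as well. Query-key input normalization has the same exponents as the gate, yet on low-dimensional input sets it raises the safe depth to nearly $\log M$.

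## 1 Introduction

A depth certificate guarantees that the states and gradients of a residual network stay below a limit $M$ for all inputs in a given set. Gu et al. [1] obtain one from two bounds on a block: on the ball of radius $R$, its output is $O(R^q)$ and its Jacobian is $O(R^\sigma)$. If $\mathcal R_k\ge1$ bounds the state at layer $k$, their layerwise estimate [1, Prop. A.1] for the end-to-end Jacobian has the form

$$
\log\|J_L\|\le \sigma\sum_{k<L}\log\mathcal R_k+O(L). \tag{1}
$$

At $q=1$ the radius can grow exponentially. The right side is then quadratic in $L$, and the certified depth has order $\sqrt{\log M}$.

Whether (1) is attained for $\sigma>0$ is left open in [1], whose conclusion proposes using randomness in the weights to refine the coefficients. There is a reason to hope that even the order improves. Attention reaches its worst sensitivity only near a tie between logits. Equality in (1) therefore appears to require one input that is tied in every layer, with aligned Jacobians. On a segment of inputs, this imposes $L$ conditions on one free parameter.

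We show that such inputs exist with high probability. Let $\alpha$ and $\beta$ be the scales of the attention and MLP updates, let $H$ be the number of heads, and put

$$
\lambda=\tfrac12\log\bigl[(1+\alpha^2)(1+\beta^2/2)\bigr],\qquad
\mu=\tfrac12\log\bigl[(1+\alpha^2/2)(1+\beta^2/2)\bigr].
$$

**Table 1.** Leading-order behavior on a segment of inputs at Gaussian initialization, in the regime of Corollary 4.2. The first two rows describe the first two tokens. The exponents alone certify depth of order $\sqrt{\log M}$ in every row.

| Block | $(q,\sigma)$ | $\log\sup\lVert J_L\rVert$ | Overflow depth |
|---|---|---|---|
| Unnormalized attention | $(1,2)$ | $(\lambda+\mu)L^2/2$ | $\sqrt{2\log M/(\lambda+\mu)}$ |
| Same, with zero first token | $(1,2)$ | $\mu L^2$ | $\sqrt{\log M/\mu}$ |
| Sigmoid gate | $(1,1)$ | $\mu L^2/2$ | $\sqrt{2\log M/\mu}$ |
| QK-input norm, ReLU MLP | $(1,1)$ | $O(L\log H)$ | $\Omega(\log M/\log H)$ |

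**Ties reproduce.** When one head passes through a tie, a very short interval of inputs is stretched into an arc of angle about $H^{-1/2}$. Each head in the next layer has a tie on that arc with probability of order $H^{-1/2}$. There are $H$ heads, so at least one does, except with probability $e^{-c\sqrt H}$. The free parameter is thus restored at every layer.

Our contributions are threefold:

1. **A lower bound for perturbed weights.** For any bounded weights with added Gaussian noise, the Lipschitz constant is at least the product of the layerwise logit scales, once these are large, up to a factor $H$ per layer (Theorem 3.4).
2. **The exact law at initialization.** We determine the leading constant for the Lipschitz constant and for every $L^p$ norm of the derivative along the segment (Theorem 3.5). In rows two and three of Table 1, (1) evaluated at the true radii is an asymptotic equality.
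3. **A separation at equal exponents.** QK-input norm avoids the quadratic law (Theorem 4.1). Hence $(q,\sigma)$ does not determine the depth law of a random network on a segment.

## 2 Related work

**Sensitivity of one attention layer.** Kim et al. [2] show that dot-product attention is not globally Lipschitz. Their example has a zero token, a device we borrow for row two of Table 1. Castin et al. [3] give local upper and lower bounds. They also show that the Jacobian stays bounded along rays that avoid ties. These results concern one layer. Lower bounds for separate layers cannot simply be multiplied, because their extremal states and directions need not occur on one trajectory. The sharpness example for the backward certificate in [1] is linear and has $\sigma=0$.

**Lipschitz constants of random networks.** Dirksen et al. [4] determine the Lipschitz constant of wide random ReLU networks without biases. It exceeds the gradient norm at a fixed input by a factor of order $\sqrt{\log L}$. Their lower bound, like ours, uses finite differences. In our setting the gap between the largest and the average derivative is $e^{\Theta(L^2)}$.

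**Signal propagation.** Poole et al. [5] describe exponential stretching of curves and decorrelation of nearby inputs in random networks. Our treatment of the early layers is a finite-width form of this decorrelation. For Transformers, Cowsik et al. [6] and Alekseev [7] study gradients averaged over the weights. We fix one draw of the weights and let the input depend on it, as a certificate requires.

**Methods.** The perturbation model is the smoothed analysis of Spielman and Teng [8]. Nested intervals with images of controlled size are a classical tool of one-dimensional dynamics. Our estimate of the mean derivative of a gate is a calculation of Rice type. QK-input norm is the variant of query-key normalization [9] used in [1].

## 3 Forward growth and backward lower bounds

For $z\in\mathbb R^N$, write $|z|=\|z\|/\sqrt N$. The width is $d=mH$, with fixed head dimension $m\ge2$. A layer performs two residual updates, so $L$ layers have depth $D=2L$ in the notation of [1]:

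$$
x_i\leftarrow x_i+\alpha\sum_{h=1}^H O_hV_h\sum_{j\le i}P_{hij}x_j,
\qquad
x_i\leftarrow x_i+\beta W_2\phi(W_1x_i).
$$

Here $\alpha,\beta>0$, and $(P_{hij})_{j\le i}$ is the softmax of $\langle Q_hx_i,K_hx_j\rangle/\sqrt m$. The matrices $Q,K,V,O$ are $d\times d$, with row blocks $Q_h,K_h,V_h$ and column blocks $O_h$. The MLP has $4d$ hidden units. The activation is Lipschitz, $\phi(0)=0$, and $\phi'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. ReLU, GELU and SiLU qualify.

**Assumption 3.1 (Random weights).** Each weight matrix is $\bar W+\eta G$, where $\eta>0$ and $\bar W$ is deterministic with $\|\bar W\|\le A$. The entries of all the matrices $G$ are independent centered Gaussians, with variance the reciprocal of the number of columns. *Gaussian initialization* is the case $A=0$, $\eta=1$.

By causality, the first token $y$ and the second token $x$ evolve on their own. Put $u=x-y$, and let $\varrho$ be the logistic function. The attention update becomes

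$$
y^+=y+\alpha OVy,\qquad
u^+=u+\alpha\sum_h\pi_hO_hV_hu,\qquad
\pi_h=\varrho(s_h),\quad s_h=\frac{\langle Q_hx,K_hu\rangle}{\sqrt m}. \tag{2}
$$

The *logit scale* of a state is $S=|x||u|$.

We also treat the *sigmoid gate*, which replaces attention by $u^+=u+\alpha O(\varrho(Ku)\odot Vu)$. It has the form (2) with $y=0$, $x=u$, $m=1$ and $s_h=K_hu$. Its logit scale is $S=|u|$. All theorems in this section cover both blocks.

**Assumption 3.2 (Input segment).** The input $(y_0(t),x_0(t))$ is deterministic and affine in $t\in[0,1]$. For a fixed $r\ge1$, the norms $|x_0(t)|$ and $|u_0(t)|$ lie in $[1/r,r]$. Either $|y_0(t)|$ also lies in this range, or $y_0\equiv0$. Finally,

$$
\sin\angle\bigl(u_0(0),u_0(1)\bigr)\ge H^{-1/2}.
$$

The angle condition is met by moving the second token a distance $2H^{-1/2}|u_0|$ orthogonally to $u_0$. The segment can therefore be short.

A subscript $k$ denotes the state after $k$ layers. Set

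$$
S_k=\min_t S\bigl(y_k(t),x_k(t)\bigr),\qquad \tau_k(t)=|x_k'(t)|+|y_k'(t)|,
$$

and write $\|\tau_k\|_p$ for the norm in $L^p[0,1]$. Let $J_L(t)$ be the Jacobian of $(y_0,x_0)\mapsto(y_L,x_L)$, or of $u_0\mapsto u_L$ for the gate. Its norm is the largest input costate among linear losses of Lipschitz constant one. It is a block of the full Jacobian at any context length $n\ge2$. Where the network is not differentiable, a Jacobian norm means the pointwise Lipschitz constant.

Constants $c,C>0$ may depend on $\alpha,\beta,m,\phi,A,\eta,r$ and on parameters fixed in a statement. They never depend on $H$, $L$, $M$ or the particular inputs. Throughout, $H$ is at least a constant of the same kind.

### 3.1 Forward pass: growth along a segment

We will select an exceptional input, so growth estimates at a fixed input are not enough. The following estimate holds on the entire segment.

**Theorem 3.3 (Uniform forward growth).** *Fix $\varepsilon>0$. At Gaussian initialization and under Assumption 3.2, with probability at least $1-C/H$, for all $k\ge1$ and all $t$,*

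$$
\bigl|\log|u_k(t)|-\mu k\bigr|\le\varepsilon k+C,\qquad
|u_k(t)|\le C|x_k(t)|,\qquad
\|\tau_k\|_1\le H^{Ck}.
$$

*If $y_0\not\equiv0$, then also $\bigl|\log|x_k(t)|-\lambda k\bigr|\le\varepsilon k+C$.*

The proof is in App. C.1.

### 3.2 Backward pass: the tie cascade

**Theorem 3.4 (Tie cascade).** *Under Assumptions 3.1 and 3.2, there is a constant $S_*$ with the following property. Fix an integer $k_1\ge0$. With probability at least $1-e^{-c\sqrt H}$, for all $L\le e^{c\sqrt H}$ and $p\in[1,\infty]$: if $S_k\ge S_*$ for $k_1\le k<L$, then*

$$
\|\tau_L\|_p\ \ge\ \frac{c}{\sqrt H}\,\min_t|u_L(t)|\prod_{k_1\le k<L}\max\Bigl(1,\frac{S_k}{H}\Bigr)^{1-1/p}. \tag{3}
$$

The proof is in App. B. It constructs an interval of inputs on which some head has $|s_h|\le C$ in every layer $k_1\le k<L$ with $S_k\ge H$.

The mean weights are arbitrary, so they may come from training. If the perturbed network has exponentially growing logit scale and $\min_t|u_L(t)|\ge1$, then (3) gives a Lipschitz constant of at least $\exp(cL^2-CL\log H)$.

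At initialization, Theorem 3.3 supplies this growth and a matching upper bound. Define

$$
\kappa=\begin{cases}(\lambda+\mu)/2,&\text{attention, } y_0\not\equiv0,\\ \mu,&\text{attention, } y_0\equiv0,\\ \mu/2,&\text{sigmoid gate.}\end{cases}
$$

**Theorem 3.5 (Exact backward growth).** *Fix $\varepsilon>0$. At Gaussian initialization and under Assumption 3.2, with probability at least $1-C/H$, for all $1\le L\le e^{c\sqrt H}$ and $p\in[1,\infty]$,*

$$
\Bigl|\log\sup_t\|J_L(t)\|-\kappa L^2\Bigr|\le\varepsilon L^2+CL\log H,
$$

$$
\Bigl|\log\|\tau_L\|_p-(1-1/p)\,\kappa L^2\Bigr|\le\varepsilon L^2+CL\log H.
$$

The proof is in App. C.2.

In the last two cases the radius is $e^{(\mu+o(1))k}$ and $\kappa=\sigma\mu/2$. Thus (1) is attained, including its leading constant. In the first case, the difference of the tokens grows more slowly than the tokens themselves. The exponent $\sigma=2$ is then replaced by $1+\mu/\lambda\in(3/2,2)$.

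The quadratic law appears in every $L^p$ norm with $p>1$, including the root mean square. It is absent at $p=1$.

## 4 From lower bounds to architecture design

QK-input norm feeds $x/\sqrt{|x|^2+\epsilon_0}$, with $\epsilon_0>0$, to the query and key projections. The values and the residual stream are unchanged. Both this block and the sigmoid gate have $(q,\sigma)=(1,1)$ in the framework of [1].

Their sensitivities arise in different places. The gate is sensitive near hyperplanes, which a curve of states keeps crossing. Under QK-input norm, repeated amplification requires a token much smaller than an earlier one. Random updates make this unlikely.

**Theorem 4.1 (QK-input norm).** *Fix $n$, $\ell$ and $\epsilon_0$. Consider QK-input norm at Gaussian initialization, with $\phi=\mathrm{ReLU}$. Let $\mathcal X$ be a compact convex set of $n$-token inputs, of dimension $\ell$, with all $|x_i|\le r$. With probability at least $1-C/H$, the full Jacobian satisfies*

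$$
\sup_{\mathcal X}\|J_L^{\rm full}\|\le H^{CL}\qquad\text{for all }1\le L\le e^{cH}.
$$

*The same bound holds for the Jacobian between any two of these $L$ layers.*

The proof is in App. D. Solving the estimates of Theorems 3.5 and 4.1 for $L$ gives Table 1.

**Corollary 4.2 (Overflow depth).** *Let $M\to\infty$, with $(\log\log M)^2=o(H)$ and $\log H=o(\sqrt{\log M})$. In the setting of Theorem 3.5, the first $L$ with $\sup_t\|J_L(t)\|\ge M$ equals*

$$
(1+o(1))\sqrt{\log M/\kappa}
$$

*in probability. In the setting of Theorem 4.1, with probability tending to one, the Jacobians stay below $M$ for all $L\le c\log M/\log H$.*

At the first of these depths, the forward states and the average derivative along the segment are only $M^{o(1)}$. Neither would reveal the overflow.

## 5 Conclusion and Discussion

The $\sqrt{\log M}$ certificate of [1] has the right order for unnormalized causal attention and for sigmoid gates. This remains true if one asks only for a guarantee on one segment, with high probability over Gaussian weights. For QK-input norm, the same relaxation nearly squares the certified depth.

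The results have limits. They concern exact arithmetic, as does (1), and the intervals we construct need not contain a floating-point input. They are asymptotic in $H$, and the lower bounds stop at depth $e^{c\sqrt H}$. The constant $\kappa$ is exact for two tokens on a segment, and is only a lower bound for longer contexts or a full ball. Theorem 4.1 does not cover a full ball. Bidirectional attention and the dynamics of training are not treated.

## Appendix A. Gaussian estimates

We use two standard facts.

- Each matrix $G$ in Assumption 3.1 satisfies $\mathbb P(\|G\|>C+s)\le2e^{-cds^2}$ [10, Thm. 4.4.5]. Thus the weight norms have bounded moments of each fixed order, and are at most $C$ outside probability $Ce^{-cH}$.
- If $Y$ is an average of $N$ independent variables with uniformly bounded sub-exponential norms, then $\mathbb Ee^{s|Y-\mathbb EY|}\le2e^{Cs^2/N}$ for $0\le s\le cN$ [10, Secs. 2.7–2.8].

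**Lemma A.1 (Adding a Gaussian vector).**

(i) *Let $g\sim N(0,I_d)$, and let $z\in\mathbb R^d$ and $v\ge0$ not both vanish. Then $\xi=|z+vg|/\sqrt{|z|^2+v^2}$ satisfies $\mathbb E\xi^p\le Ce^{Cp^2/d}$ for $|p|\le d/4$.*

(ii) *Let $z_\gamma$ and $f_\gamma$ be deterministic and linear in $\gamma\in\mathbb R^2$. Let $G$ be as in Assumption 3.1, with $d$ rows. Outside probability $Ce^{-cd}$,*

$$
|z_\gamma+Gf_\gamma|^2\ge\tfrac12\bigl(|z_\gamma|^2+|f_\gamma|^2\bigr)\quad\text{for all }\gamma.
$$

*Proof.* (i) Normalize $|z|^2+v^2=1$. For $\zeta>-1$, the inequality $e^{-w}\le(1+w)^{-1}$, valid for $w>-1$, gives

$$
\mathbb Ee^{-\zeta d\xi^2/2}=(1+\zeta v^2)^{-d/2}\exp\Bigl(-\frac d2\,\frac{\zeta|z|^2}{1+\zeta v^2}\Bigr)\le(1+\zeta)^{-d/2}.
$$

For $p>0$, use $\xi^p\le e^{p(\xi^2-1)/2}$ and $\zeta=-p/d$. Negative powers of $\xi$ are positive mixtures of the functions $e^{-\zeta d\xi^2/2}$ with $\zeta>0$. Their means are therefore at most those of $|g|$. Conclude from $\mathbb E|g|^{-2j}=\prod_{i=1}^j(1-2i/d)^{-1}$ and Jensen's inequality.

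(ii) The vector $Gf$ has the law of $|f|g$. By (i) and Markov's inequality, $\xi$ is within any fixed tolerance of $1$ outside probability $Ce^{-cd}$. Apply this to an orthonormal basis of the quadratic form $|z_\gamma|^2+|f_\gamma|^2$, modulo its kernel, and to the sum of the basis vectors. Polarization gives the claim. ∎

## Appendix B. Proof of Theorem 3.4

The constants in the next two lemmas do not depend on $k_1$.

### B.1 One layer

**Lemma B.1 (Different gates create an angle).** *Take two states $a,b$ at the input of a layer, with $u_a,u_b\ne0$. They may depend on earlier layers and on this layer's $Q,K,V$. Put*

$$
\Gamma^2=\frac1d\sum_h\bigl(\pi_h(b)-\pi_h(a)\bigr)^2\,\frac{\|V_hu_b\|^2}{|u_b|^2}.
$$

*Outside conditional probability $Ce^{-cH}$ given the earlier layers, the sine of the angle between $u_a$ and $u_b$ after the layer is at least*

$$
c_0\max\bigl(\sin\angle(u_a,u_b),\Gamma\bigr),
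$$

*where $c_0\in(0,1]$ is a constant.*

*Proof.* Discard the event that a weight norm in this layer exceeds $C$. Write $u^+=u+\alpha Of$, with $f=(\pi_hV_hu)_h$. Let $u_\gamma,f_\gamma,u^+_\gamma$ denote the same linear combination of the respective vectors at $a$ and $b$. Conditionally on $Q,K,V$, Lemma A.1(ii) gives

$$
|u_\gamma^+|^2\ge\tfrac12\bigl(|u_\gamma+\alpha\bar Of_\gamma|^2+\alpha^2\eta^2|f_\gamma|^2\bigr)\ge c\bigl(|u_\gamma|+|f_\gamma|\bigr)^2. \tag{4}
$$

For a scalar $w$, block $h$ of $f_b-wf_a$ equals

$$
\bigl(\pi_h(b)-\pi_h(a)\bigr)V_hu_b+\pi_h(a)V_h(u_b-wu_a).
$$

Hence $\Gamma|u_b|\le|f_b-wf_a|+\|V\|\,|u_b-wu_a|$. With (4), this yields

$$
\min_w|u_b^+-wu_a^+|\ge c|u_b|\max\bigl(\sin\angle(u_a,u_b),\Gamma\bigr).
$$

Dividing by $|u_b^+|\le C|u_b|$ proves the claim after the attention update.

The MLP update is $u^+=u+\beta W_2f$, where $f=\phi(W_1x)-\phi(W_1y)$ and $|f|\le C|u|$. The analogue of (4) for $W_2$ shows that it reduces the sine by at most a constant factor. ∎

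**Lemma B.2 (One head).** *Fix the states entering a layer.*

(i) *At a state with logit scale $S>0$, $\mathbb P(|s_h|\le T)\le CT/S$ for all $T>0$.*

(ii) *Suppose $\sin\angle(u_a,u_b)\ge\theta>0$, and state $b$ has logit scale $S\ge1$. There are at least $H/2$ heads, determined by $b$, each satisfying*

$$
\mathbb P\bigl(|\pi_h(b)-\pi_h(a)|\ge c\min(1,S\theta)\bigr)\ge c\max(1/S,\theta).
$$

*Proof.* We give the proof for attention. For the gate, replace $Q_hx$ and $|x|$ by $1$ and omit the conditioning on $Q_h$.

(i) Given $Q_h$, the logit is Gaussian with standard deviation $\varsigma=\eta\|Q_hx\||u|/\sqrt m$. The probability is at most $CT\,\mathbb E\varsigma^{-1}$. The vector $Q_hx/|x|$ has bounded density in dimension $m\ge2$, so $\mathbb E\varsigma^{-1}\le C/S$.

(ii) By summing squares over the heads, at least half of them satisfy

$$
\|\bar Q_hx_b\|\le2A\sqrt m\,|x_b|,\qquad\|\bar K_hu_b\|\le2A\sqrt m\,|u_b|.
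$$

Fix such a head. With probability at least $c$, $\|Q_hx_b\|/|x_b|\in[1,2]$. Condition on such a $Q_h$. Then $s_h(b)$ has standard deviation $\varsigma\in[cS,CS]$ and mean of modulus at most $CS$.

The two logits are jointly Gaussian. Their correlation is the cosine between the queries times the cosine between $u_a$ and $u_b$; it is taken as zero if the query at $a$ vanishes. We may therefore write

$$
s_h(b)=Y+\nu g,\qquad \nu\ge\theta\varsigma,
$$

where $g$ is standard normal and independent of $(Y,s_h(a))$.

Put $T=\max(1,\nu)$. If $\nu\ge\varsigma/2$, then $|Y|\le CT$ with probability at least $c$. Otherwise $Y$ has density at least $c/S$ on $[-S,S]$. In both cases,

$$
\mathbb P(|Y|\le CT)\ge c\min(1,T/S)\ge c\max(1/S,\theta).
$$

Fix $(Y,s_h(a))$ with $|Y|\le CT$. If $\nu\le1$, consider the events $g\in[1,2]$ and $g\in[-2,-1]$. If $\nu>1$, consider $s_h(b)\ge1$ and $s_h(b)\le-1$. Each event has probability at least $c$, and the two resulting ranges of $\pi_h(b)$ are separated by at least $c\min(1,\nu)$. One of these ranges is at least half that distance from $\pi_h(a)$. Since $\nu\ge cS\theta$, the claim follows. ∎

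### B.2 Nested intervals

Let

$$
\theta=\min(c_0^{k_1},c_1)\,H^{-1/2},
$$

where $c_1$ is the constant obtained in Step 3. We construct nested intervals $I_k=[a,b]$, determined by the first $k$ layers, such that

$$
\sin\angle\bigl(u_k(a),u_k(b)\bigr)\ge\theta. \tag{5}
$$

Each step is conditional on the earlier layers. We stop if a step fails, or if $k\ge k_1$ and $S_k<S_*$. We repeatedly use that $\mathbb P(\|V_hu\|\ge|u|)\ge c$ for any $u$ independent of $V_h$.

*Step 1 (initial layers).* Keep $I_k=[0,1]$ for $k\le k_1$. Assumption 3.2 and Lemma B.1 give (5).

*Step 2 (moderate logits).* Suppose $k\ge k_1$ and $S_*\le S_k<H$. Keep $I_{k+1}=I_k$, and let $S\ge S_*$ be the logit scale at $b$.

For each head in Lemma B.2(ii), the event there and the event $\|V_hu_k(b)\|\ge|u_k(b)|$ hold together with probability at least $c\max(1/S,\theta)$. The heads are independent. By Chernoff's bound, outside probability $e^{-cH\theta}$, at least $cH\max(1/S,\theta)$ heads satisfy both. Then

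$$
c_0^2\Gamma^2\ge c_2\max(1/S,\theta)\min(1,S\theta)^2=c_2\min(\theta,S\theta^2),
$$

with $c_2$ independent of $k_1$. Choose $S_*=\max(1,1/c_2)$, and take $H$ large enough that $\theta\le c_2$. Lemma B.1 then preserves (5).

*Step 3 (large logits).* Suppose $k\ge k_1$ and $S_k\ge H$, so that $S_k\theta\ge1$. For each head in Lemma B.2(ii), with probability at least $c\theta$, the values $\pi_h(a)$ and $\pi_h(b)$ differ by at least a constant $c_3$.

On this event, consider the middle third of the interval between these two values. Let $b_h$ be the first time in $I_k$ at which $\pi_h(t)$ reaches the end of the middle third farther from $\pi_h(a)$. Let $a_h$ be the last earlier time at which it equals the nearer end. Then

$$
|\pi_h(b_h)-\pi_h(a_h)|\ge c_3/3,\qquad |s_h(t)|\le C\quad\text{on }[a_h,b_h].
$$

By Lemma B.2(i) and Fubini's theorem, the set $\{t\in I_k:|s_h(t)|\le C\}$ has expected measure at most $C|I_k|/S_k$. By Markov's inequality, its measure exceeds $H|I_k|/S_k$ with probability at most $C/H=o(\theta)$.

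The points $a_h,b_h$ depend on this layer only through $(Q_h,K_h)$. Thus, with probability at least $c\theta$, they exist and satisfy

$$
b_h-a_h\le H|I_k|/S_k,\qquad\|V_hu_k(b_h)\|\ge|u_k(b_h)|.
$$

These events are independent across heads. Outside probability $e^{-cH\theta}$, some head succeeds. Take the first one and set $I_{k+1}=[a_h,b_h]$.

For the new endpoints, $\Gamma\ge c_3/(3\sqrt{mH})$. They depend on this layer only through $Q,K,V$. Lemma B.1 therefore gives (5), with $c_1=c_0c_3/(3\sqrt m)$.

*Step 4 (conclusion).* Each layer fails with probability at most $Ce^{-c\sqrt H}$. After decreasing $c$, a union bound covers all $L\le e^{c\sqrt H}$. If no step fails and the hypothesis on $S_k$ holds, then

$$
|I_L|\le\prod_{k_1\le k<L}\min(1,H/S_k).
$$

By (5) and Hölder's inequality,

$$
\theta\min_t|u_L(t)|\le|u_L(b)-u_L(a)|\le\int_{I_L}\tau_L\le\|\tau_L\|_p\,|I_L|^{1-1/p}.
$$

This proves (3). ∎

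## Appendix C. Gaussian initialization

### C.1 Proof of Theorem 3.3

Here indices $i,j$ count residual updates, two per layer. All curves are Lipschitz in $t$, so their derivatives exist almost everywhere. If $y_0\equiv0$, then $y$ remains zero and we omit it.

*Step 1 (predicted increments).* For $w\sim N(0,I_d/d)$, set

$$
\psi(x,y)=\frac{\mathbb E\bigl(\phi(w\cdot x)-\phi(w\cdot y)\bigr)^2}{|x-y|^2}.
$$

Define increments $\Delta(z)\in[0,C]$ by $\Delta(x)=0$ and

$$
\begin{array}{lll}
\text{attention or gate:}&\Delta(y)=\tfrac12\log(1+\alpha^2),&\Delta(u)=\tfrac12\log(1+\alpha^2\mathbb E\pi_h^2),\\[2pt]
\text{MLP:}&\Delta(y)=\tfrac12\log(1+\beta^2\psi(y,0)),&\Delta(u)=\tfrac12\log(1+\beta^2\psi(x,y)).
\end{array}
$$

Two limits hold uniformly in $H$.

**(a)** $\mathbb E\pi_h^2\in[1/4,1/2]$, and it tends to $1/2$ as $S\to\infty$. This follows from the symmetry of $s_h$ and Lemma B.2(i).

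**(b)** As $\max(|x|,|y|)\to\infty$, $\psi(x,y)\le1/2+o(1)$. Moreover, $\psi(x,y)\to1/2$ if also $y=0$ or $|x-y|/|y|\to0$.

To prove (b), write $\psi=\mathbb E[g^2\delta^2]$. Here $g=w\cdot(x-y)/|x-y|$, and $\delta$ is the difference quotient of $\phi$ between $w\cdot x$ and $w\cdot y$. The larger modulus of these arguments tends to infinity in probability. Since $\phi'-\mathbf 1_{(0,\infty)}$ is bounded and vanishes at infinity, we may replace $\delta$ by the ReLU quotient $\delta_0\in[0,1]$ at a cost of $o(1)$.

The symmetry $w\mapsto-w$ sends $\delta_0$ to $1-\delta_0$. Hence

$$
\psi=\tfrac12\mathbb E\bigl[g^2\bigl(\delta_0^2+(1-\delta_0)^2\bigr)\bigr]+o(1).
$$

Finally, $\delta_0\in\{0,1\}$ unless the two arguments have strictly opposite signs. Under either additional hypothesis, that event has vanishing probability.

*Step 2 (one update).* Fix $t$ and condition on the earlier updates. For $z\in\{x,y,u\}$, put $\xi=e^{-\Delta(z)}|z^+|/|z|$. Given all matrices in the update except $O$ or $W_2$, the vector $z^+$ has the law of $z+vg$ for some $v\ge0$.

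For $z=y,u$, the ratio $Y=v^2/|z|^2$ is an average of at least $H$ independent, uniformly sub-exponential variables. For example, for $u$ in (2) they are $\alpha^2\pi_h^2\|V_hu\|^2/(m|u|^2)$. Also, $e^{2\Delta(z)}=1+\mathbb EY$. Thus $\xi$ is the ratio in Lemma A.1(i) multiplied by $\sqrt{(1+Y)/(1+\mathbb EY)}$. The logarithm of this last factor has modulus at most $|Y-\mathbb EY|/2$. Appendix A and Cauchy–Schwarz give

$$
\mathbb E\xi^p\le C\qquad(|p|\le4\sqrt H). \tag{6}
$$

For $z=x$, (6) holds for negative $p$ directly by Lemma A.1(i). These bounds remain valid conditionally on one pair $(Q_h,K_h)$, which shifts $\mathbb EY$ by at most $C/H$ for $z=y,u$.

Differentiating (2) gives

$$
\tau^+\le\Lambda\Bigl(\tau+|u|\sum_h|\pi_h'|\Bigr),\qquad\Lambda=C(1+\|O\|\|V\|).
$$

For an MLP update, $\tau^+\le C(1+\|W_1\|\|W_2\|)\tau$.

Let $(s,\tilde s)$ be centered and jointly Gaussian, with standard deviations $\varsigma>0$ and $\tilde\varsigma$. Then

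$$
\mathbb E\bigl[\varrho'(s)|\tilde s|\bigr]\le C\tilde\varsigma/\varsigma.
$$

Indeed, split $\tilde s$ into a multiple of $s$ and an independent part, and use $|s|\varrho'(s)\le1$ and $\mathbb E\varrho'(s)\le1/\varsigma$.

The derivative $s_h'$ has one term containing $x'$ and one containing $u'$; the gate has only the latter. Apply the last estimate conditionally on $K_h$ for the first term and on $Q_h$ for the second. This gives

$$
\mathbb E|\pi_h'|\le C\tau\bigl(1/|x|+1/|u|\bigr).
$$

Take $p=\pm\sqrt H$, with only the negative sign for $z=x$. The conditional form of (6) gives $\mathbb E[\xi^{p-1}\Lambda\mid Q_h,K_h]\le C$. Hence, for update $i$,

$$
\mathbb E\xi^p\le B_i,\qquad\mathbb E[\xi^{p-1}\tau^+]\le B_i\tau,\qquad\mathbb E\tau^+\le B_i\tau, \tag{7}
$$

where $B_i=CH\bigl(1+\max_t|u^{(i)}(t)|/|x^{(i)}(t)|\bigr)$.

*Step 3 (all points of the segment).* Let $\Delta_i^+(z)$ and $\Delta_i^-(z)$ be the supremum and infimum over $t$ of the predicted increment. They and $B_i$ are determined before update $i$. Put $\Sigma_j=\sum_{i<j}\Delta_i^\pm(z)\ge0$, with the sign of $p$.

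By (7), for almost every $t$, the processes

$$
\frac{|z^{(j)}|^pe^{-p\Sigma_j}}{\prod_{i<j}B_i},\qquad
\frac{|z^{(j)}|^{p-1}\tau^{(j)}e^{-(p-1)\Sigma_j}}{\prod_{i<j}B_i},\qquad
\frac{\tau^{(j)}}{\prod_{i<j}B_i}
$$

are nonnegative supermartingales. The fundamental theorem of calculus gives

$$
\max_t|z|^p\le\int_0^1|z|^p\,dt+|p|\int_0^1|z|^{p-1}\tau\,dt.
$$

For $p<0$, obtain this first for $|z|+\delta$ and let $\delta\downarrow0$. Since $e^{-p\Sigma_j}\le e^{-(p-1)\Sigma_j}$, it follows that

$$
\mathbb E\Bigl[\frac{e^{-p\Sigma_j}\max_t|z^{(j)}|^p}{\prod_{i<j}B_i}\Bigr]\le C\sqrt H\,r^{|p|}.
$$

By induction on $j$, this also shows that almost surely the curves never vanish and each $B_j$ is finite.

Apply Markov's inequality at level $H^{2j}r^{|p|}$ and sum over $j\ge1$. Put $e_i=H^{-1/2}\log(H^2B_i)$. With probability at least $1-C/H$, for all $j$ and $t$,

$$
-\log r+\sum_{i<j}\bigl(\Delta_i^-(z)-e_i\bigr)\le\log|z^{(j)}(t)|\le\log r+\sum_{i<j}\bigl(\Delta_i^+(z)+e_i\bigr). \tag{8}
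$$

For $z=x$, only the lower bound is asserted. The third supermartingale likewise gives, with the same probability bound,

$$
\|\tau^{(j)}\|_1\le\prod_{i<j}H^2B_i\qquad(j\ge1). \tag{9}
$$

*Step 4 (closing the estimate).* On these events we show that $B_j\le CH$ for all $j$. This is immediate if $y_0\equiv0$. Otherwise, let $\delta=(\lambda-\mu)/10$, and suppose inductively that $e_i\le\delta$ for $i<j$.

The attention increments in (8) give $\min_t|y^{(i)}|\ge ce^{ci}$ for $i\le j$. By (b), all but a bounded number of the MLP updates before $j$ satisfy $\Delta_i^+(u)\le\Delta_i^-(y)+\delta$. By (a), every attention update satisfies $\Delta_i^+(u)\le\Delta_i^-(y)-10\delta$. Therefore (8) gives

$$
\frac{\max_t|u^{(j)}|}{\min_t|y^{(j)}|}\le Ce^{-5\delta j/2}. \tag{10}
$$

Beyond a constant index, this implies $|x^{(j)}|\ge|u^{(j)}|$. Before that index, (8) bounds $|u^{(j)}|/|x^{(j)}|$ by a constant. Thus $B_j\le CH$, and $e_j\le CH^{-1/2}\log H\le\delta$. The induction closes.

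The bound on $B_j$ and (9) give the second and third assertions of the theorem. By (a) and (8), $\min_t|u_k|$ grows exponentially, and hence so does $S_k$. By (a), (b) and (10), the predicted increments per layer converge to $\mu$ for $u$ and to $\lambda$ for $y$, uniformly in $t$ and $H$. Taking $H$ large in (8), and using (10) to compare $x$ with $y$, gives the remaining assertions. ∎

### C.2 Proof of Theorem 3.5

We may assume $\varepsilon<\kappa$. By Theorem 3.3, the logarithm of the logit scale at layer $k$ is within $\varepsilon k+C$ of $2\kappa k$, for all $t$. In particular, $S_k\ge S_*$ beyond a constant index $k_1$. Theorem 3.4 then gives the lower bound for $\|\tau_L\|_p$. Since $\tau_L\le C\|J_L\|$, it also gives the lower bound for the Jacobian.

Outside probability $Ce^{c\sqrt H}e^{-c'H}$, all weight norms in the layers considered are at most $C$. Differentiating (2) then bounds the Jacobian of a layer by $H^C(1+|u|(|x|+|u|))$, or by $H^C(1+|u|)$ for the gate. Both are at most $H^C(1+S)$, because $|u|\le C|x|$.

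Multiplying over the layers gives the upper bounds for $\|J_L\|$ and $\|\tau_L\|_\infty$. For the other $p$, combine Theorem 3.3 with

$$
\|\tau_L\|_p\le\|\tau_L\|_\infty^{1-1/p}\|\tau_L\|_1^{1/p}.\qquad∎
$$

## Appendix D. Proof of Theorem 4.1

**Lemma D.1 (Minimum of a Lipschitz function).** *Let $f\ge0$ be Lipschitz on a compact convex set of dimension $\ell$. Let $\Lambda>0$ bound its Lipschitz constant times the diameter. For $p>0$,*

$$
(\min f)^{-p}\le2^{p+\ell}\operatorname{avg}\bigl(f^{-p}+\Lambda^\ell f^{-p-\ell}\bigr).
$$

*Proof.* Let $f_0=\min f>0$. Contract the set about a minimizer by the factor $s=\min(1,f_0/\Lambda)$. The image has relative volume $s^\ell$, and $f\le2f_0$ on it. Use the first term if $s=1$ and the second otherwise. If $f_0=0$, apply the result to $f+\delta$ and let $\delta\downarrow0$. ∎

Let $X_k$ be the full state after $k$ layers. Define

$$
\rho(X)=\max_{j\le i}\frac{|x_j|}{\sqrt{|x_i|^2+\epsilon_0}},\qquad\Phi_L=\prod_{k<L}\bigl(1+\rho(X_k)\bigr).
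$$

*Step 1 (a deterministic bound).* Work on the event that all weight norms in the first $e^{cH}$ layers are at most $C$. For small $c$, it fails with probability at most $C/H$.

If $w_h$ is a convex combination of the tokens, then $\|V_hw_h\|^2\le\sum_j\|V_hx_j\|^2$. Each update therefore multiplies the largest token norm by at most $C$. All token norms through layer $L$ are at most $R=C^L\ge1$.

The normalizer has derivative of norm at most $(|x|^2+\epsilon_0)^{-1/2}$. The attention Jacobian is block lower triangular. Its diagonal blocks have norm at most $H^C(1+\rho)$, and its other blocks have norm at most $H^CR$. In the weighted norm $\max_iR^{-i}|\delta x_i|$, a layer thus has pointwise Lipschitz constant at most $H^C(1+\rho)$.

Returning to the Euclidean norm costs a factor $CR^n$ once. The Jacobian between any two layers is therefore at most

$$
H^{CL}\Phi_L. \tag{11}
$$

The function $\log(1+\rho)$ is $C$-Lipschitz in the norm $\max_i|x_i|$. By (11) and the chain rule, $1/\Phi_L$ is $H^{CL}$-Lipschitz in the input. Since $\Phi_L\ge1$, Lemma D.1 gives

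$$
\sup_{\mathcal X}\Phi_L\le H^{CL}\operatorname{avg}_{\mathcal X}\Phi_L^{\ell+1}. \tag{12}
$$

Steps 2 and 3 use the unconditioned weights. Start from an arbitrary deterministic state $Z$. Apply an MLP update to obtain $X$, an attention update to obtain $Y$, and another MLP update to obtain $\tilde X$. We show that, for each fixed $p$ and large $H$,

$$
\mathbb E\rho(\tilde X)^p\le C,\quad\text{uniformly in }Z. \tag{13}
$$

*Step 2 (the MLP prevents cancellation).* Fix $i$ and put $R_0=\max_{j\le i}|z_j|$. If $R_0=0$, these tokens remain zero and contribute nothing. Otherwise, let $\hat z_j=z_j/|z_j|$ for the nonzero tokens with $j\le i$. For a probability vector $\omega$ on these indices, homogeneity of ReLU gives

$$
f(\omega):=\Bigl|\sum_j\omega_j\frac{x_j}{|z_j|}\Bigr|=|\bar z+\beta W_2F|,\qquad
\bar z=\sum_j\omega_j\hat z_j,\quad F=\sum_j\omega_j\phi(W_1\hat z_j).
$$

Entrywise, $2F-W_1\bar z=\sum_j\omega_j\operatorname{abs}(W_1\hat z_j)$. Choosing $j$ with $\omega_j\ge1/n$, we obtain

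$$
|\bar z|+|F|\ge\frac{c\,|W_1\hat z_j|}{1+\|W_1\|}.
$$

The vector $W_1\hat z_j$ is standard Gaussian. By Lemma A.1(i), each fixed negative moment of $f(\omega)$ is bounded, uniformly in $\omega$ and $Z$. The Lipschitz constant of $f$ is at most $C(1+\|W_1\|\|W_2\|)$. Lemma D.1 and Cauchy–Schwarz show that $f_0=\min_\omega f$ also has bounded negative moments of each fixed order.

*Step 3 (attention restores a small token).* Condition on $X$. Let $s_h^*$ be the largest modulus of a logit of query $i$ in head $h$. Every attention weight of this query is at least $e^{-2s_h^*}/n$. Hence $w_h=\sum_{j\le i}P_{hij}x_j$ satisfies

$$
|w_h|\ge f_0\sum_jP_{hij}|z_j|\ge f_0R_0e^{-2s_h^*}/n.
$$

Given $Q,K,V$, the token $y_i$ has the law of $x_i+vg$, where $v^2=\alpha^2H^{-1}\sum_h|V_hw_h|^2$. Write $|V_hw_h|=\chi_h|w_h|$. The $\chi_h$ are RMS norms of independent standard Gaussian vectors in $\mathbb R^m$, independent of $Q,K$. The arithmetic–geometric mean inequality gives

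$$
v\ge cf_0R_0\prod_h\zeta_h^{1/H},\qquad\zeta_h=\chi_he^{-2s_h^*}.
$$

Each logit is $m^{-1/2}$ times the inner product of two independent centered Gaussian vectors with covariance at most $I_m$. Thus $\mathbb Ee^{s_h^*/2}\le C$, and so $\mathbb E\zeta_h^{-1/4}\le C$. For $H\ge4p$, independence and Jensen's inequality give $\mathbb E\prod_h\zeta_h^{-p/H}\le C$.

Apply Lemma A.1(i) to the attention update and to the following MLP update. Together with Step 2, this yields

$$
\mathbb E|\tilde x_i|^{-p}\le C\,\mathbb E|y_i|^{-p}\le C\,\mathbb Ev^{-p}\le CR_0^{-p}.
$$

On the other hand, $\max_{j\le i}|\tilde x_j|/R_0$ is bounded by a polynomial in the weight norms. Cauchy–Schwarz and a sum over $i$ prove (13).

*Step 4 (all layers).* For a fixed input, (13) gives

$$
\mathbb E\bigl[\rho(X_{k+2})^p\mid X_0,\dots,X_k\bigr]\le C.
$$

The moments of $\rho(X_0)$ and $\rho(X_1)$ are bounded because $\epsilon_0>0$. Separate the even and odd factors of $\Phi_L$ by Cauchy–Schwarz, and take $p=2(\ell+1)$. This gives $\mathbb E\Phi_L^{\ell+1}\le C^L$.

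By Fubini's theorem and Markov's inequality, $\operatorname{avg}_{\mathcal X}\Phi_L^{\ell+1}\le(CH)^L$ for all $L\ge1$, outside probability $\sum_{L\ge1}H^{-L}\le2/H$. Substituting into (12) and (11) completes the proof. ∎
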